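# The Price of a Frame-Up: Sharp Query Bounds for Targeted Displacement of the Binary MPAC Watermark

Claude

*Autonomous unpublished manuscript*

## Abstract

Colluding accounts can make the decoder of a multi-bit LLM watermark output the identifier of an innocent user. Batorski, Spurek and Swoboda gave such an attack and a bound on all attacks. For $L$-bit identifiers, that bound becomes vacuous at about $2\log_2L$ random accounts. We determine how many queries larger coalitions need.

We study binary MPAC with an ideal key and random identifiers as $L\to\infty$. For coalition sizes between a large enough multiple of $\ln L$ and $\exp(L^{o(1)})$, framing has a sharp threshold at $L\ln^2L/(2I)$ queries, where $I$ is the Shannon capacity of one query. With a fraction $\beta<1$ of this budget, the best success probability is $\exp(-L^{\sqrt{1-\beta}+o(1)})$. The lower bound covers all adaptive attacks and all output texts. The matching attack needs a large vocabulary, does not preserve meaning, and, without logits, must choose the base distribution.

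In this model the query count of the known attack can be reduced by a factor of four and no more. Withholding logits at bias $\delta=2$ raises the cost by a factor of about 2.11. We also show that polynomial threshold functions describe the targets reachable with few accounts per context and unlimited text.

## 1 Introduction

A multi-bit watermark writes an account identifier into generated text so that the provider can attribute the text later. Batorski et al. (2026) showed that a few accounts can redirect this attribution without the key, an attack they call *targeted displacement*. Their attack on MPAC (Yoo et al., 2024) reads the green list of every account at every context, infers the victim's green list, and confines a paraphraser to it.

They also bound the success of every attack by counting the messages that the coalition cannot distinguish from the target. Once the accounts separate all message positions, this bound equals one. It then leaves open whether a better attack, or a much larger coalition, could frame a user at far lower cost. They also leave unmeasured the cost of attacking from sampled tokens.

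We settle both questions asymptotically for binary MPAC with an ideal key and unrestricted output text. The attacker faces a coupon collector's problem in which reading a coupon costs queries. Each context votes for a hidden message position. When $r$ positions are outstanding, one context in $L/r$ is useful, and discarding a useless one takes about $(\ln r)/I$ queries. This suggests the total
$$\sum_{r\le L}\frac Lr\cdot\frac{\ln r}{I}\sim\frac{L\ln^2L}{2I}.$$
The difficulty is to prove that nothing cheaper works. An attacker need not identify any position. It can combine many weakly informative votes, give them very different weights, and move adaptively between contexts.

We make three contributions.

- We prove that, against a uniformly random target, no attack with $\exp(L^{o(1)})$ accounts beats this total. With $\exp(L^\alpha)$ accounts, $0<\alpha<1$, the bound drops only by the factor $(1-\alpha)^2$.
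- We give an attack that matches the constant and, below the threshold, the power of $L$ in the exponent of the success probability. It assumes random account messages, a vocabulary of size at least $L^2$, and either logits or control of the base distribution.
- We characterize the targets reachable on arbitrarily long texts when at most $k$ accounts are queried per context. For fixed odd $k$, a random target becomes reachable at $(1+o(1))(k!\,L/2)^{1/k}$ random accounts.

## 2 Related Work

**Multi-bit watermarks.** MPAC extends the green-list watermark of Kirchenbauer et al. (2023) by assigning each context to one message position. Li et al. (2026) determine token costs of attribution in a model that excludes collusion and framing. Cohen et al. (2025) build collusion-resistant watermarks from fingerprinting codes (Boneh and Shaw, 1998). We keep the scheme fixed and study the attacker's cost.

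**Attacks on watermarks.** Jovanović et al. (2024) measure the cost of stealing zero-bit watermarks empirically, and Pang et al. (2024) analyze removal with several keys. Gloaguen et al. (2025) probe a watermark by forcing a choice among a few words, as our sample queries do. Liu et al. (2026) steer audio watermarks with convex mixtures of copies, an analogue of the degree-one case of Section 3.3. The closest work is Batorski et al. (2026), whose model and account comparisons we adopt. We know of no earlier query lower bound for targeted displacement.

**Tools.** The lower bound uses the likelihood-ratio argument for the strong converse in channel coding, slice sampling (Neal, 2003), exponential clocks (Sellke, 1983; Holst, 1986), and Maurey's sparsification by sampling (Pisier, 1981). Lemma 2 is a relative of an inequality of Carlen et al. (2006). Its one-ball step is a concavity theorem of Vontobel (2013).

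The link between small-advantage query algorithms and threshold degree is classical (see Buhrman et al., 2007). Theorem 5 combines the counting of Cover (1965) with Zuev's method as developed by Baldi and Vershynin (2019).

## 3 Method

**Watermark.** We write bits as $\pm1$. A context is a string of $\ell$ tokens from a vocabulary $\mathcal V$ of even size. Independently for every context $c$, the ideal key $K$ draws two independent objects:

- a uniform position $J_K(c)\in[L]$;
- a uniform balanced coloring $C_K(c,\cdot):\mathcal V\to\{\pm1\}$.

The green list of a message $m$ is $\{v:C_K(c,v)=m_{J_K(c)}\}$. Generation multiplies the base probabilities of green tokens by $e^\delta$ and renormalizes. The parameters $\ell\ge1$ and $\delta>0$ are fixed.

**Decoder.** Let $\mathcal P(z)$ be the set of distinct context–token pairs of a text $z$. Bit $j$ of $D_K(z)$ is the sign of
$$Y_j=\sum_{(c,v)\in\mathcal P(z):\,J_K(c)=j}C_K(c,v),$$
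with ties broken by independent fair coins.

**Attacker.** The attacker knows a target $m'$ and the messages $m^{(1)},\dots,m^{(n)}$ of its accounts. We write $x_j=(m_j^{(1)},\dots,m_j^{(n)})$ and let $G_i(c)$ be the green list of account $i$. The attacker learns about the key only through adaptive queries.

- A *logit query* $(i,c)$ returns $G_i(c)$, which Batorski et al. read off the next-token distribution.
- A *sample query* $(i,c,p)$ returns one token generated by account $i$ at $c$ from a base distribution $p$ of the attacker's choice.

*Logit access* allows both kinds, and *sample access* only the second. A source text generated by one of the accounts counts as one sample query per token. The attacker may output any text $z$. We write $\operatorname{err}(z)$ for the Hamming distance between $D_K(z)$ and $m'$.

Define
$$I=\begin{cases}\ln2&\text{under logit access},\\[2pt] I_\delta:=\frac\delta2\tanh\frac\delta2-\ln\cosh\frac\delta2&\text{under sample access},\end{cases}$$
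$$Q_0=\frac{L\ln^2L}{2I},\qquad \beta_0(\alpha,\gamma)=(1-\alpha)^2-(\gamma-\alpha)^2 .$$

### 3.1 Attack

**Screening.** The attacker maintains the set $U$ of positions for which it has no context yet. At a fresh context it makes just enough queries to test whether the position lies in $U$. The test becomes cheaper as $U$ shrinks.

**Verifying.** The position of a context is identified in full only if the context passes this test. Few contexts pass, so this cost is negligible.

**Writing.** Given a context $c_j$ for position $j$, the attacker chooses an account that agrees with the target at $j$. It writes $c_j$ repeatedly, each time followed by a new token from that account.

**Theorem 1 (Attack guarantee).** *Fix $0\le\alpha<1$ and $\varepsilon>0$. Let $|\mathcal V|\ge L^2$ and let the account messages be independent and uniform, with*
$$n\ge\max\Bigl\{(1+\varepsilon)\,2\log_2L,\ \ (1+\varepsilon)\frac{\ln L}{I},\ \ \exp(L^\alpha)\Bigr\}.$$
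*Let the target be uniform and independent of them. In each case below, some attack with at most $\beta Q_0$ queries and $O(L\ln L)$ output tokens has the stated guarantee.*

*(a) If $\beta>(1-\alpha)^2$, then $\Pr[D_K(z)=m']=1-o(1)$.*

*(b) If $\alpha\le\gamma<1$ and $\beta>\beta_0(\alpha,\gamma)$, then $\operatorname{err}(z)\le L^\gamma$ with probability $1-o(1)$, and $\Pr[D_K(z)=m']\ge(1-o(1))2^{-L^\gamma}$.*

Appendix B contains the full attack and the proof.

### 3.2 Query Bound

**Theorem 2 (Query bound).** *Fix $0\le\alpha\le\gamma<1$ with $\gamma>0$, and fix $0<\beta<\beta_0(\alpha,\gamma)$. Let there be $n\le\exp(L^{\alpha+o(1)})$ accounts with arbitrary messages. Let the target be uniform and independent of them. For large $L$, every attack with at most $\beta Q_0$ queries satisfies*
$$\Pr[\operatorname{err}(z)\le L^\gamma]\le\exp(-L^\gamma).$$

The theorem places no limit on vocabulary, text length or computation. Its proof is in Appendix D.

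The idea is that a small budget forces some depth of questioning to be reached by too few contexts. These contexts miss many positions. The other contexts may vote with arbitrary weights, but at each single position they act like a random sign vector with a short description. Such vectors disagree with a random target too often.

**Corollary 3 (Optimal success).** *Assume the hypotheses of Theorem 1 and $n\le\exp(L^{\alpha+o(1)})$. The best success probability with $\beta Q_0$ queries tends to one if $\beta>(1-\alpha)^2$. For $0<\beta<(1-\alpha)^2$ it is*
$$\exp\Bigl(-L^{\,\alpha+\sqrt{(1-\alpha)^2-\beta}\,+o(1)}\Bigr).$$

For the second claim, apply Theorems 1 and 2 with $\gamma$ just above and just below the solution of $\beta_0(\alpha,\gamma)=\beta$ in $(\alpha,1)$.

### 3.3 Few Accounts per Context

Suppose now that the total budget is unlimited, but at most $k\ge1$ accounts are queried at any one context. Let $\mathcal O_k$ be the real span of the monomials $x^A=\prod_{i\in A}x_i$ with $|A|$ odd and at most $k$. Define
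$$d_k=\min_{P\in\mathcal O_k}\#\{j:m'_jP(x_j)\le0\}.$$

If $d_k=0$, choose $P=\sum_Aa_Ax^A$ with $\sum_A|a_A|=1$ and $\zeta:=\min_jm'_jP(x_j)>0$. At each new context $c$, the *polynomial rule* draws $A$ with probability $|a_A|$ and makes logit queries to the accounts in $A$. Put $g_i(v)=1$ if $v\in G_i(c)$ and $g_i(v)=-1$ otherwise. The rule confines the paraphraser to the half of the vocabulary on which $\prod_{i\in A}g_i(v)=\operatorname{sgn}a_A$.

**Theorem 4 (Degree bound).** *Fix any $L$, account messages and target. Every attack that queries at most $k$ accounts per context satisfies*
$$\Pr[D_K(z)=m']\le(1-d_k/L)^{L/2}\le e^{-d_k/2}.$$
*If $d_k=0$, a rewrite with $T$ scored tokens under the polynomial rule satisfies*
$$\Pr[\text{its contexts are distinct and }D_K(z)\ne m']\le Le^{-\zeta^2T/(2L)}.$$

For $k\ge n$, the space $\mathcal O_k$ contains every odd function on $\{\pm1\}^n$. The condition $d_k=0$ is then the twin-class criterion of Batorski et al.

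**Theorem 5 (Coalition size).** *Fix an odd $k$ and $\varepsilon>0$, and put $n_k=(k!\,L/2)^{1/k}$. Let the account messages and the target be independent and uniform. With probability $1-o(1)$, we have $d_k=0$ if $n\ge(1+\varepsilon)n_k$, and $d_k=\Omega(L)$ if $n\le(1-\varepsilon)n_k$.*

Both proofs are in Appendix E. For odd $k$ we have $\mathcal O_{k+1}=\mathcal O_k$, so one more account per context reaches no new target.

## 4 Comparison with the Known Attack

**Logit access.** The attack of Batorski et al., with its hard constraint, succeeds once the accounts separate all positions and the rewrite covers them. By the birthday and coupon collector bounds, $(2+o(1))\log_2L$ random accounts and $(1+o(1))L\ln L$ distinct contexts suffice. Querying every account at every context then costs $(4+o(1))Q_0$. By Theorem 2, no attack with $\exp(L^{o(1)})$ accounts saves more than a factor $4+o(1)$. Theorem 1 attains this factor when the output text is unrestricted.

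**Sample access.** Withholding logits multiplies the threshold of Corollary 3 by $\ln2/I_\delta$. An attacker that cannot choose the base distribution pays at least this much.

| $\delta$ | 0.5 | 1 | 2 | 4 |
|---|---|---|---|---|
| $\ln 2/I_\delta$ | 22.9 | 6.25 | 2.11 | 1.15 |

**Comparing accounts.** The known attack compares accounts at a shared context. By Theorems 4 and 5, about $L/2$ random accounts can frame a random user without any such comparison, given a long enough text with distinct contexts. With three accounts per context, about $(3L)^{1/3}$ accounts suffice.

## 5 Conclusion

In the ideal model of binary MPAC, framing a random user costs $(1+o(1))L\ln^2L/(2I)$ queries over a wide range of coalition sizes. The known attack is therefore optimal up to a factor of four. If the attacker can shape the base distribution, hiding logits changes only the constant.

## Limitations

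The results concern binary MPAC with an ideal key and a majority decoder without an acceptance test. They do not cover the other four schemes attacked by Batorski et al. Apart from Theorem 4, the theorems are asymptotic, and we ran no experiments. Theorem 2 concerns a random target and counts all key-dependent observations, so it bounds the cost of a first forgery only. Theorem 1 produces artificial text, and the best constant for attacks that preserve meaning remains open. The margin $\zeta$ in Theorem 4 can be small, which makes the required text long.

## Ethics Statement

This is a theoretical analysis of a published vulnerability, and no deployed system was queried. Its purpose is to show providers how much protection query limits and hidden logits give.

## References

- E. Abbe, A. Shpilka, A. Wigderson. 2015. Reed–Muller codes for random erasures and errors. *IEEE Trans. Inf. Theory* 61.
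- P. Baldi, R. Vershynin. 2019. Polynomial threshold functions, hyperplane arrangements, and random tensors. arXiv:1803.10868.
- P. Batorski, P. Spurek, P. Swoboda. 2026. Pin it on anyone: Certified targeted displacement of multi-bit LLM watermarks without the key. arXiv:2610.18359.
- D. Boneh, J. Shaw. 1998. Collusion-secure fingerprinting for digital data. *IEEE Trans. Inf. Theory* 44.
- H. Buhrman, N. Vereshchagin, R. de Wolf. 2007. On computation and communication with small bias. *CCC*.
- E. Carlen, E. Lieb, M. Loss. 2006. An inequality of Hadamard type for permanents. *Methods Appl. Anal.* 13.
- A. Cohen, A. Hoover, G. Schoenbach. 2025. Watermarking language models for many adaptive users. *IEEE S&P*.
- T. Cover. 1965. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.* 14.
- R. Gallager. 1968. *Information Theory and Reliable Communication*. Wiley.
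- T. Gloaguen et al. 2025. Black-box detection of language model watermarks. arXiv:2405.20777.
- D. Hasenclever, M. Scholz. 2016. Comparing measures of association in 2×2 probability tables. *Open Stat. Probab. J.* 7.
- L. Holst. 1986. On birthday, collectors', occupancy and other classical urn problems. *Int. Stat. Rev.* 54.
- N. Jovanović, R. Staab, M. Vechev. 2024. Watermark stealing in large language models. arXiv:2402.19361.
- J. Kirchenbauer et al. 2023. A watermark for large language models. *ICML*.
- X. Li et al. 2026. Watermark forensics for generative models: An information-theoretic perspective. arXiv:2607.13003.
- Y. Liu et al. 2026. Averaging collusion breaks traceability in personalized neural audio watermarking. arXiv:2611.04400.
- R. Neal. 2003. Slice sampling. *Ann. Statist.* 31.
- Q. Pang et al. 2024. No free lunch in LLM watermarking: Trade-offs in watermarking design choices. arXiv:2402.16187.
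- G. Pisier. 1981. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.
- T. Sellke. 1983. On the asymptotic distribution of the size of a stochastic epidemic. *J. Appl. Probab.* 20.
- P. Vontobel. 2013. The Bethe permanent of a non-negative matrix. arXiv:1107.4196.
- K. Yoo, W. Ahn, N. Kwak. 2024. Advancing beyond identification: Multi-bit watermark for large language models. *NAACL*.

## A Queries as channels

Fix a token $v_0$, and put $s_c=C_K(c,v_0)$ and $\chi_c=s_cC_K(c,\cdot)$. The *state* $\omega_c=(J_K(c),s_c)$ is uniform on $\mathcal X=[L]\times\{\pm1\}$ and independent of $\chi_c$. For $\omega=(j,s)$ put $b_i(\omega)=sx_{j,i}$. Then
$$G_i(c)=\{v:\chi_c(v)=b_i(\omega_c)\},\qquad Y_j=\sum_{c:J_K(c)=j}s_cw_c,\qquad w_c:=\sum_{v:(c,v)\in\mathcal P(z)}\chi_c(v).\tag{1}$$

In the impossibility proofs we reveal every $\chi_c$ to the attacker, and we fix these functions and the attacker's coins. A query then sends the bit $b_i(\omega_c)$ through a known channel $W$. The integers $w_c$ are determined by the target and the transcript. Breaking ties is the same as adding an independent fair $\pm\frac12$ to each $Y_j$.

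**Lemma 1 (Capacity of a query).** *Every query channel has a reference law $W_0$ with $\mathrm{KL}(W(\cdot|b)\,\|\,W_0)\le I$ for $b=\pm1$. Moreover, $|\ln(W(a|b)/W_0(a))|\le B:=\max\{\ln2,2\delta\}$ whenever $W(a|b)>0$.*

*Proof.* For a logit query take $W_0$ uniform on the two answers.

For a sample query, $W(v|b)\propto p(v)e^{\delta b\chi_c(v)/2}$, so $\chi_c(v)$ is sufficient for $b$. Under any prior on $b$, the law of $(b,\chi_c(v))$ either has zero mutual information or is a positive $2\times2$ table with odds ratio $e^{2\delta}$. We bound the information in such a table directly (compare Hasenclever and Scholz, 2016).

Start at the product table with the same marginals. Add $\theta$ to the diagonal entries and subtract it from the others. Let $P$ be the current table and $u$ its log odds ratio. The derivative of the mutual information in $\theta$ is $u$, and $du/d\theta=\sum_{a,b}1/P_{ab}$.

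Let $g$ and $h$ be the geometric means of the diagonal and off-diagonal entries. Then $g+h\le\frac12$ and $g/h=e^{u/2}$, so
$$\sum_{a,b}\frac1{P_{ab}}\ge\frac2g+\frac2h\ge4(g+h)\Bigl(\frac1g+\frac1h\Bigr)=16\cosh^2\frac u4 .$$
The capacity is therefore at most $\int_0^{2\delta}u\,du/(16\cosh^2(u/4))=I_\delta$, which is less than $\ln2$.

Take $W_0$ to be the output law of a capacity-achieving prior. Both divergences are then at most the capacity (Gallager, 1968, Theorem 4.5.1). Finally, $W_0$ is a mixture of two laws whose ratio lies in $[e^{-2\delta},e^{2\delta}]$. ∎

## B Proof of the attack guarantee

For part (a) set $\gamma=0$. Fix a small $\eta>0$, with $\eta<\alpha$ if $\alpha>0$, and put $g=\lceil(\ln L)^{1/3}\rceil$. Split $\mathcal V$ into halves $\mathcal V_1\ni v_0$ and $\mathcal V_2$. All queried contexts lie in $\mathcal V_1^\ell$.

**Step 1: obtain a binary symmetric channel.** Under logit access, the membership of $v_0$ in $G_i(c)$ reveals $b_i(\omega_c)$. We use nothing else from the answer, and we put $p_0=0$.

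Under sample access, take $g$ disjoint pairs of tokens from $\mathcal V_1$. For each pair, sample account 1 a total of $g$ times with base distribution uniform on the pair. Keep the pair $\{u,u'\}$ with the most unequal counts.

A pair of equal colors gives a fair coin. A pair of opposite colors gives its green token with probability $1-p_0$, where $p_0=1/(1+e^\delta)$. By Hoeffding's inequality, the kept pair has opposite colors with probability $1-o(1)$. This event is independent of $J_K(c)$, because $G_1(c)$ is.

Use $u$ in place of $v_0$ to define the state at $c$. If the colors are opposite, sampling account $i$ on this pair returns $b_i(\omega_c)$ flipped with probability $p_0$. In both access models $I=\ln2-h(p_0)$, where $h$ is the binary entropy in nats.

**Step 2: verification.** Call the first $n_0=\lceil(1+\varepsilon)\max\{2\log_2L,(\ln L)/I\}\rceil$ accounts the *core*. A union bound shows that two properties hold on the core with probability $1-o(1)$:

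- every $x_j$ contains both signs;
- any two of the $2L$ vectors $\pm x_j$ differ in $\Omega(n_0)$ places.

We condition on a core with these properties.

To *verify* a context under sample access, first confirm with $O(\ln L)$ samples that its pair has opposite colors, and reject it otherwise. In both models, then query each core account a large constant number of times and return the state nearest to the answers. Verification costs $O(\ln L)$ queries and errs with probability at most $L^{-3}$.

**Step 3: screening.** Start with $U=[L]$. Run rounds $r=0,\dots,r_*-1$, where $r_*=\lceil(1-\gamma+2\eta)\ln L\rceil$. Each round uses $L$ fresh contexts, and $U$ is updated at its end. Let $U_r$ be the set after $r$ rounds. Give up if ever $|U_r|>L^{1+\eta}e^{-r}$.

At each context of round $r$, query
$$t_r=\Bigl\lceil\max\{\eta\ln L,\ (1-\alpha+3\eta)\ln L-r\}/I\Bigr\rceil$$
distinct accounts. *List* the states in $U_r\times\{\pm1\}$ that disagree with at most $(p_0+1/g)t_r$ answers. Each position is listed with at most one sign.

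If the true position is in $U_r$, the true state is listed with probability $1-o(1)$. Uniformly random answers list a given state with probability $\theta_r\le\exp(-t_r(I-o(1)))$. Hence
$$|U_r|\,\theta_r\le L^{\alpha-2\eta+o(1)}.\tag{2}$$

*If $\alpha=0$,* use the first $t_r$ core accounts, which is possible for small $\eta$. The context *passes* if its list is nonempty.

*If $\alpha>0$,* give every context its own pool of at least $\exp(L^\alpha)/L^2$ non-core accounts, and screen with accounts from this pool. Drop the context if its list is empty or longer than $L^{\alpha-\eta}$. By (2) and Markov's inequality, the list is too long with probability $o(1)$, whatever the true position.

Otherwise, find $g$ unused accounts in the pool with $b_i(\omega)=1$ for every listed $\omega$. Each account qualifies independently with probability at least $2^{-L^{\alpha-\eta}}$, so they exist with probability $1-o(1)$. Drop the context if they do not. Query these accounts. The context *passes* if at most $(p_0/2+1/4)g$ answers equal $-1$.

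In both cases, verify each passing context. If its position is $j\in U_r$, record it as $c_j$ and remove $j$ from $U$.

A given context removes a given $j\in U_r$ with probability at least $(1-o(1))/L$. Counting $|U_r|$ as zero if the attack gave up earlier, we get
$$\mathbb E|U_r|\le Le^{-(1-o(1))r}.\tag{3}$$
By Markov's inequality and a union bound over rounds, the attack gives up with probability $o(1)$. Otherwise it ends with $|U|\le L^{\gamma-\eta}$. For $\gamma=0$ this means $U=\emptyset$.

**Step 4: count the queries.** Screening costs
$$L\sum_rt_r\le\frac{L\ln^2L}{I}\Bigl(\int_0^{1-\gamma}(1-\alpha-\kappa)_+\,d\kappa+O(\eta)\Bigr).$$
The integral is $(1-\alpha)^2/2$ in part (a) and $\beta_0(\alpha,\gamma)/2$ in part (b). Pair selection and the $g$ extra queries cost $O(g^2L\ln L)=o(Q_0)$. It remains to count the passing contexts.

If $\alpha>0$ and the true position is outside $U_r$, the $g$ extra answers are fair coins. Such a context passes with probability $e^{-\Omega(g)}$. By (3), $O(L)$ contexts pass in expectation.

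If $\alpha=0$, fix $r$ and a state $(j,s)$. Let $\psi_{j'}$ be the probability that answers from state $(j',s')$ fall within the listing distance of $(j,s)$, averaged over $s'$. Over the random core, given $x_j$, the variables $\psi_{j'}\in[0,1]$ with $j'\ne j$ are independent with mean $\theta_r$. Chernoff's bound gives
$$\sum_{j'}\psi_{j'}\le2L\theta_r+O(\ln L)$$
for all $j,s,r$ with probability $1-o(1)$. We include this among the conditions on the core.

A context then passes with probability $O(|U_r|(\theta_r+(\ln L)/L))$. By (2) and (3), the expected number of passing contexts is at most
$$L\sum_r\min\bigl\{1,\ L^{-\eta}+O(e^{-r/2}\ln L)\bigr\}=O(L\ln\ln L).$$
In both cases, with probability $1-o(1)$, verification costs $o(Q_0)$ in total and never errs.

**Step 5: write the text.** Let $N$ be a large constant multiple of $\ln L$. For every $j\notin U$, choose a core account whose bit $j$ is $m'_j$. Sample it at $c_j$ once on each of $N$ pairs from $\mathcal V_2$, with all pairs for all positions disjoint. This costs $o(Q_0)$. Output the concatenation of the blocks $c_jv$ over all sampled tokens $v$.

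Since $|\mathcal V|\ge L^2$, the colors of each new pair are, given the past, within $o(1)$ of two fair signs in total variation. Each block thus casts a vote for $m'_j$ with conditional mean at least $a:=\frac13\tanh(\delta/2)$. By Azuma's inequality, the $N$ votes sum to more than $aN/2$ except with probability $e^{-\Omega(N)}$.

Every other scored context contains a token of $\mathcal V_2$, and each such token occurs once in the text. These contexts are therefore distinct and unqueried. There are at most $\ell LN$ of them, and each casts an independent fair vote at a uniform position. By Bernstein's inequality, their sum at position $j$ is below $aN/2$ in absolute value except with probability $e^{-\Omega(N)}$.

So all positions outside $U$ decode correctly with probability $1-o(1)$. For small $\eta$ the budget suffices with probability $1-o(1)$, and the attack stops if it runs out. The attack never reads the target bits in $U$. Given everything else, they match the decoded bits with probability $2^{-|U|}$. This proves Theorem 1. ∎

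## C From expected errors to error probabilities

**Lemma 2.** *Finitely many independent balls each choose a bin in $[L]$ and a label from a finite set, with arbitrary laws. Let $F_j$ be an event determined by the balls in bin $j$ and their labels. Let $F$ count the events that occur, and put $\mu=\mathbb EF$. Then*
$$\Pr[F=0]\le(1-\mu/L)^{L/2},\qquad\Pr[F\le\mu/2]\le e^{-\mu/14}.$$

*Proof.* Let $\pi$ be the law of the balls and let $\nu\ll\pi$. A superscript $j$ denotes the induced law of the contents of bin $j$. We claim that
$$\sum_j\mathrm{KL}(\nu^j\|\pi^j)\le2\,\mathrm{KL}(\nu\|\pi).\tag{4}$$

**Step 1: one ball.** Let $a$ and $p$ be the laws of its bin under $\nu$ and $\pi$. Discard bins with $p_j=0$. The claim is trivial if one bin remains. The left side of (4) equals
$$\mathrm{KL}(\nu\|\pi)+\sum_j(1-a_j)\ln\frac{1-a_j}{1-p_j}.$$
It suffices to bound the last sum by $\mathrm{KL}(a\|p)$.

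Put $v=a-p$ and replace $a$ by $r=p+\theta v$. Both quantities and their first derivatives vanish at $\theta=0$. Their second derivatives are $\sum v_j^2/(1-r_j)$ and $\sum v_j^2/r_j$. If all $r_j\le\frac12$, the first is at most the second term by term.

Otherwise, say $r_1>\frac12$. Cauchy–Schwarz gives $v_1^2\le(1-r_1)\sum_{j>1}v_j^2/r_j$. Since $r_j\le1-r_1$ for $j>1$,
$$v_1^2\Bigl(\frac1{1-r_1}-\frac1{r_1}\Bigr)\le\Bigl(1-\frac{1-r_1}{r_1}\Bigr)\sum_{j>1}\frac{v_j^2}{r_j}\le\sum_{j>1}v_j^2\Bigl(\frac1{r_j}-\frac1{1-r_j}\Bigr).$$
This is again the required comparison.

**Step 2: many balls.** Expand each divergence in (4) over the balls by the chain rule. By convexity, the terms on the left can only grow if we condition on the complete outcomes of the earlier balls. Step 1 then applies to each ball, which proves (4).

**Step 3: conditioning.** For an event $E$ of positive probability take $\nu=\pi(\cdot\mid E)$, so that $\mathrm{KL}(\nu\|\pi)=-\ln\pi(E)$. Put $q_j=\pi(F_j)$.

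For $E=\{F=0\}$, the $j$-th term of (4) is at least $-\ln(1-q_j)$. The inequality of arithmetic and geometric means gives the first bound.

For $E=\{F\le\mu/2\}$, use the variational formula for relative entropy with test function $-(\ln2)\mathbf 1_{F_j}$. The $j$-th term is at least $q_j/2-\nu(F_j)\ln2$. The sum is at least $(1-\ln2)\mu/2\ge\mu/7$. ∎

## D Proof of the query bound

We use the reduction of Appendix A and put $Q=\beta Q_0$. Choose $\gamma'\in(\gamma,1)$ with $\beta<\beta_0(\alpha,\gamma')$.

**Step 1: find a depth that few contexts reach.** Let $\eta>0$ be small. For integers $1\le t\le(1-\alpha-4\eta)(\ln L)/I$, put
$$\kappa_t=\frac{tI}{\ln L},\qquad R_t=L^{\max\{\gamma',\,\alpha+\kappa_t+3\eta\}},\qquad\lambda_t=\ln\frac L{R_t}.$$
Every $\lambda_t$ is $\Omega(\ln L)$. We have
$$\int_0^{1-\alpha}\bigl(1-\max\{\gamma',\alpha+\kappa\}\bigr)\,d\kappa=\tfrac12\beta_0(\alpha,\gamma').$$
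Comparing the sum with this integral, we can fix $\eta<\gamma'-\gamma$ so small that $(1-5\eta)L\sum_t\lambda_t>Q$ for large $L$.

Let $N_t$ count the contexts that receive at least $t$ queries. Since $\sum_tN_t\le Q$, every run has some $t$ with
$$N_t\le(1-5\eta)\lambda_tL.\tag{5}$$
Fix $t$ and drop it from $\kappa,R,\lambda$. We bound the probability that (5) holds and $\operatorname{err}(z)\le L^\gamma$. All estimates are uniform in $t$.

**Step 2: make the posteriors uniform.** Suppose context $c$ has received $u$ queries, with accounts $i_r$, channels $W^r$ and answers $a_r$. Put
$$Z_u(\omega)=\prod_{r\le u}\frac{W^r(a_r\mid b_{i_r}(\omega))}{W_0^r(a_r)},\qquad\Theta=L^{\kappa+\eta}.$$
The context turns *deep* at the first $u$ with $u=t$ or $Z_u(\omega_c)>\Theta$. It is *early* if this happens with $u<t$. A queried context that never turns deep is *shallow*.

We generate the run by deferred decisions. After each query to a context that is not yet deep, we draw the answer and the indicator of turning deep from their conditional law. The likelihood factorizes over contexts, so the undrawn states stay independent. The law of $\omega_c$ is proportional to
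$$f_c(\omega)=Z_u(\omega)\,\mathbf 1\{\omega\text{ is consistent with the indicators so far}\}\le e^B\Theta,$$
where the bound follows from Lemma 1.

We draw $\omega_c$ when $c$ turns deep, or after the attack ends if $c$ is shallow. Later queries to a deep context are answered from its state. The draw has two stages.

1. Draw a level $y>0$ with density proportional to $|\{f_c>y\}|$, and call $S_c=\{f_c>y\}$ the *slice* of $c$.
2. Draw $\omega_c$ uniformly from $S_c$.

This gives $\omega_c$ the correct law. Before the level is drawn, the conditional mean of $1/|S_c|$ is $\max f_c/\sum f_c$. For an unqueried context put $S_c=\mathcal X$.

A slice is cut out by at most $t+1$ comparisons of some $Z_u$ with a positive constant. After taking logarithms, each comparison is a halfspace in the bits $b_{i_1}(\omega),b_{i_2}(\omega),\dots$. Here a zero factor can be replaced by a tiny positive one.

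There are $2^{O(t^2)}$ halfspaces on $\{\pm1\}^t$, and $t=O(\ln L)$. So all slices lie in a family $\mathcal S$ of nonempty sets that depends only on $t$ and the account messages, with $|\mathcal S|\le n^t2^{O(t^3)}$. Put
$$D=\max\{1,\lceil\ln|\mathcal S|\rceil\}\le L^{\alpha+o(1)},\qquad\|S\|=\min\{|S|,D\}.$$
We call $\|S\|$ the *weight* of $S$. Let $\phi_{S,s}\in\{0,1\}^L$ be the indicator of $\{j:(j,s)\in S\}$, and let $\phi_S=\phi_{S,+}+\phi_{S,-}$.

**Step 3: draw the deep states with clocks.** Give every position $j$ an independent unit-rate Poisson process and a local time $\Lambda_j$, initially zero. To draw a deep state from $S_c$, advance each $\Lambda_j$ at speed $\phi_{S_c}(j)$ until some process rings. Take that position, with a sign chosen uniformly among those available in $S_c$. Let $\tau_c$ be the elapsed time.

By memorylessness, the state is uniform on $S_c$. Also $|S_c|\tau_c$ is a standard exponential, independent of the state and the past. At the end of the run,
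$$\Lambda=\sum_{c\text{ deep}}\tau_c\phi_{S_c},\qquad\sum_j\Lambda_j=\sum_{c\text{ deep}}|S_c|\tau_c .$$

Let $H$ be the set of positions whose first ring comes after local time $\lambda$. Each position lies in $H$ independently with probability $e^{-\lambda}=R/L$, independently of the target. A position $j\in H$ with $\Lambda_j\le\lambda$ receives no deep context.

For shallow $c$ put $\tau_c=1/|S_c|$. Let $\Gamma=\sum_c\|S_c\|\tau_c$, summed over queried contexts.

**Step 4: bound the local times and the weights.** We first remove the interleaving of contexts. Let $X_c\ge0$ depend only on the history of context $c$, with $X_c=0$ if $c$ is unqueried. If $\mathbb Ee^{X_c}\le1+a$ for every strategy on a single context, then
$$\mathbb E\exp\sum_cX_c\le(1+a)^Q.\tag{6}$$
To see this, let $V_c$ be the supremum, over continuations, of the conditional mean of $e^{X_c}$ given the current history of $c$. Let $q$ count the contexts touched so far. The law of the next observation at $c$ depends only on the query and the history of $c$. Hence $(1+a)^{Q-q}\prod_{c\text{ touched}}V_c$ is a supermartingale, which gives (6).

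*Early contexts.* Consider a single context. Given $\omega_c$, Lemma 1 shows that $\ln Z_u(\omega_c)-uI$ is a supermartingale with bounded increments. The context is early only if this process exceeds $\eta\ln L$ within $t$ steps. By the maximal Azuma inequality, this has probability $L^{-\Omega(1)}$. Apply (6) to the indicators of being early. Except with probability $e^{-L/2}$, at most $L$ contexts are early.

Under (5), there are then at most $(1-4\eta)\lambda L$ deep contexts. By Chernoff's bound for that many exponentials, except with a further probability $e^{-L}$,
$$\sum_j\Lambda_j\le(1-3\eta)\lambda L.\tag{7}$$

*Weights.* For a single context, a history of answers and indicators has probability
$$\frac1{2L}\prod_rW_0^r(a_r)\sum_\omega f_c(\omega).$$
At each of the $t$ possible lengths, the products $\prod_rW_0^r(a_r)$ sum to at most one, and the last indicator has two possible values. Multiplying by $\max f_c/\sum f_c$ and summing gives $\mathbb E[1/|S_c|]\le te^B\Theta/L$.

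Take $X_c=\|S_c\|\tau_c/2$. Since $\|S_c\|\le|S_c|$, the mean of $e^{X_c}$ given the slice is at most $1+\|S_c\|/|S_c|$, for deep and shallow contexts alike. So (6) applies with $a=Dte^B\Theta/L$, and $Qa\le RL^{-2\eta+o(1)}$. Except with probability $\exp(-RL^{-\eta}/3)$,
$$\Gamma\le RL^{-\eta}.\tag{8}$$

**Step 5: short descriptions miss the target.** Call a list of members of $\mathcal S$, with repetitions allowed, *light* if its total weight is at most $w_*=RL^{-\eta/2}$. Let $\mathcal F$ consist of all pairs $(A,\sigma)$ of the following form.

- The set $A$ is $\{j:\sum_S\phi_S(j)\le(1-\eta)\lambda\}$, with the sum taken over a light list.
- The vector $\sigma\in\{\pm1\}^L$ is the sign of a vector without zero entries in the span of $\mathbf 1$ and the $\phi_{S,\pm}$, where $S$ runs over a second light list.

At most $(2L)^w$ slices have weight $w$, so there are at most $(4L)^{w_*+1}$ light lists. A subspace of $\mathbb R^L$ of dimension $d$ contains at most $\sum_{i\le d}\binom Li\le(L+1)^d$ strict sign patterns, and here $d\le2w_*+1$. Therefore $\ln|\mathcal F|=O(w_*\ln L)=o(R)$.

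For a fixed pair, $\#\{j\in A\cap H:\sigma_j\ne m'_j\}$ is binomial with $|A|$ trials and success probability $R/(2L)$. Apply Chernoff's bound and a union bound. Except with probability $e^{-\Omega(R)}$, we have $|H|\le2R$ and
$$\#\{j\in A\cap H:\sigma_j\ne m'_j\}\ge\frac{R}{2L}\bigl(|A|-\eta L\bigr)\quad\text{for all }(A,\sigma)\in\mathcal F.\tag{9}$$

**Step 6: bound the expected number of errors from below.** Condition on the target, the clocks, the transcript, all slices and the deep states. Assume (7), (8), (9) and $|H|\le2R$. The remaining states are independent and uniform on their slices.

We build an auxiliary random pair $(A,\sigma)$ with fresh, independent randomness. For deep $c$ draw $k_c\sim\operatorname{Poisson}(\tau_c)$, and put
$$\hat\Lambda=\sum_{c\text{ deep}}k_c\phi_{S_c},\qquad A=\{j:\hat\Lambda_j\le(1-\eta)\lambda\}.$$
Then $\hat\Lambda_j$ has mean $\Lambda_j$ and variance at most $2\Lambda_j$. Markov's inequality and (7) give $\mathbb E|A|\ge2\eta L$. If $\Lambda_j>\lambda$, Chebyshev's inequality gives $\Pr[j\in A]\le2/(\eta^2\lambda)=o(1)$.

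For every other context $c$, draw a vector $\xi_c$. For each sign $s$ with $\phi_{S_c,s}\ne0$, it equals $s\phi_{S_c,s}$ with probability $1/|S_c|$. Otherwise it is zero. With one more fair sign, put
$$\sigma=\operatorname{sgn}\Bigl(\sum_{c\text{ not deep}}w_c\xi_c\pm\tfrac12\mathbf 1\Bigr).$$
The coordinate $\xi_c(j)$ has the law of $s_c\mathbf 1\{J_K(c)=j\}$. By (1), at every position without a deep context, $\sigma_j$ has the law of the decoded bit. The joint laws differ, but we use only these marginals.

List each deep slice $k_c$ times. Separately, list the shallow slices with $\xi_c\ne0$. The two lists have expected total weight at most $2\Gamma$. By (8), both are light with probability $1-o(1)$. Unqueried contexts contribute only multiples of $\mathbf 1$. Hence $(A,\sigma)\in\mathcal F$ with probability $1-o(1)$, and (9) gives
$$\mathbb E\,\#\{j\in A\cap H:\sigma_j\ne m'_j\}\ge(\eta/2-o(1))R.$$
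Positions with $\Lambda_j>\lambda$ contribute $o(1)\cdot|H|=o(R)$ to this expectation. The other positions of $H$ have no deep context. So the conditional expected number of decoding errors is at least
$$\sum_{j\in H:\ \Lambda_j\le\lambda}\Pr[\sigma_j\ne m'_j]\ge\eta R/3 .$$

**Step 7: conclude.** Apply Lemma 2 with the contexts that are not deep as balls, labeled by their signs. Each tie coin is one more ball with a fixed bin. Since $\eta R/6>L^\gamma$, the conditional probability that $\operatorname{err}(z)\le L^\gamma$ is at most $e^{-\eta R/42}$.

Add the exceptional probabilities of Steps 4 and 5, use $R\ge L^{\gamma'}$, and sum over the $O(\ln L)$ values of $t$. For large $L$,
$$\Pr[\operatorname{err}(z)\le L^\gamma]\le O(\ln L)\exp(-L^{\gamma'-\eta}/3)\le\exp(-L^\gamma).$$
This proves Theorem 2. ∎

## E Proofs for few accounts per context

### E.1 The degree bound

**Step 1: impossibility.** A logit query can simulate a sample query to the same account, so assume that all queries are logit queries. Use the reduction of Appendix A and condition on the transcript. The states are independent and uniform on the sets $S_c$ of states consistent with the answers.

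Suppose a nonempty set $A$ of accounts was queried at $c$, with answers $a_i$. Then $S_c$ contains at most one sign per position, and
$$\phi_{S_c,+}(j)-\phi_{S_c,-}(j)=P_c(x_j),\qquad P_c(x)=\prod_{i\in A}\frac{1+a_ix_i}2-\prod_{i\in A}\frac{1-a_ix_i}2 .$$
The polynomial $P_c$ lies in $\mathcal O_k$.

Let $X\in\mathcal O_k$ be the first coordinate function. Draw independent random polynomials $\xi_c$ as follows.

- For queried $c$, let $\xi_c=P_c$ with probability $1/|S_c|$, and zero otherwise.
- For unqueried $c$, let $\xi_c=\pm X$ with probability $1/(2L)$ each, and zero otherwise.

With a fair sign, put $\tilde P=\sum_cw_c\xi_c\pm X/2$. For every $j$, the sign of $\tilde P(x_j)$ has the law of decoded bit $j$. Every realization of $\tilde P$ lies in $\mathcal O_k$ and so is wrong at $d_k$ or more positions. Hence the expected number of decoding errors is at least $d_k$. Lemma 2 gives the bound.

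**Step 2: the polynomial rule.** At a context with position $j$ we have $g_i(v)=C_K(c,v)x_{j,i}$. Since $|A|$ is odd, the allowed tokens are exactly those of color $\operatorname{sgn}(a_A)x_j^A$.

Put $\zeta_j=m'_jP(x_j)\ge\zeta$. Independently of the past, a new context votes for $m'_j$ with probability $(1+\zeta_j)/(2L)$ and against it with probability $(1-\zeta_j)/(2L)$. By Chernoff's bound, $T$ such votes have a nonpositive sum with probability at most
$$\Bigl(1-\frac{1-\sqrt{1-\zeta^2}}L\Bigr)^T\le e^{-\zeta^2T/(2L)}.$$
If a context repeats, continue the vote sequence with fresh independent variables. It agrees with the true votes whenever all contexts are distinct. A union bound over $j$ proves Theorem 4. ∎

### E.2 The coalition size

Write $\binom N{\le k}=\sum_{i\le k}\binom Ni$. We use two results as presented by Baldi and Vershynin (2019, Lemma 2.2 and Theorem 4.1).

- **(R1)** An arrangement of $L$ hyperplanes in $\mathbb R^d$ has at most $\binom L{\le d}$ regions. It has at least as many regions as there are distinct nonempty intersections of subfamilies (Zuev).
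- **(R2)** Suppose $q<\binom{N-\log_2\binom N{\le k}-u}{\le k}$. For each of $q$ independent uniform points of $\{\pm1\}^N$, form the vector of its multilinear monomials of degree at most $k$. These vectors are linearly independent with probability greater than $1-2^{-u}$ (Abbe et al., 2015).

**Step 1: change variables.** Put $y_i=x_1x_i$ for $2\le i\le n$, where subscripts now denote coordinates. For odd $|A|$ we have $x^A=x_1y^{A\setminus\{1\}}$. Since $k$ is odd, $\mathcal O_k$ is $x_1$ times the space of all polynomials of degree at most $k$ in $y$. Its dimension is $d=\binom{n-1}{\le k}\sim n^k/k!$.

The $L$ positions give independent uniform points $y$. Their monomial vectors are the normals of an arrangement in $\mathbb R^d$. Its regions are in bijection with the targets that have $d_k=0$. Adding a small multiple of $X$ removes the zeros of a polynomial without changing its other signs. So $d_k$ is the Hamming distance from $m'$ to this set of targets.

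**Step 2: few accounts.** If $n\le(1-\varepsilon)n_k$, then $d\le(\frac12-\Omega(1))L$. By (R1), at most $2^{(1-\Omega(1))L}$ targets have $d_k=0$. Hamming balls of a small linear radius around them cover an exponentially small fraction of all targets.

**Step 3: many accounts.** By monotonicity, take $n=\lceil(1+\varepsilon)n_k\rceil$. Call $E\subseteq[L]$ *closed* if the span of its monomial vectors contains the vector of no position outside $E$. Distinct closed sets give distinct intersections in (R1).

A uniformly random $E$ has size at most $(1+\varepsilon/2)L/2$ with probability $1-o(1)$. For such an $E$, apply (R2) with $u=\lceil2\log_2L\rceil$ to each set $E\cup\{j\}$. Its hypothesis holds because
$$\binom{n-O(\ln L)}{\le k}\sim(1+\varepsilon)^k\frac L2 .$$
A union bound over $j$ shows that $E$ is closed with probability at least $1-1/L$.

The expected number of closed sets is therefore $(1-o(1))2^L$. By (R1), the expected number of targets with $d_k=0$ is at least as large. This proves Theorem 5. ∎
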